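# Complete Representations of 3D Molecular Graphs with Prescribed Bond Lengths: Which Rotation Angles Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

ComENet describes a molecule by the local structure at each atom and a rotation angle at each bond. Rings make some of these angles redundant. Rigidity theory predicts such redundancy by counting, but it assumes generic coordinates, whereas molecular models repeat a few fixed bond lengths. We remove the genericity assumption on the lengths. Prescribe them arbitrarily, for instance all equal, and consider conformations in which the prescribed bond vectors at each atom are linearly independent or satisfy a single relation with positive coefficients. This covers linear, bent, trigonal, pyramidal, and tetrahedral atoms. We prove two results for almost every such conformation. First, the Katoh–Tanigawa formula for the number of degrees of freedom remains exact. Second, with labeled atoms and one handedness sign for each ring of four or five atoms, a set of rotation angles can be omitted without losing completeness if and only if each nonempty subset $U$ of its bonds satisfies $|U|<6c(U)$. Here $c(U)$ is the number of independent rings lost by deleting $U$. Consequently, a smallest complete set of rotation angles can be found in polynomial time from the 2D graph alone.

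## 1 Introduction

Invariant 3D graph neural networks read a molecule through distances and angles. Wang et al. [1] call these features *complete* if they determine the conformation up to a rigid motion. Their model, ComENet, fixes the local structure at every atom and then fixes the relative position of adjacent structures by a rotation angle. In a tree, every rotation angle is necessary. In a ring, the angles must satisfy six closure equations [2]. This raises a question about both completeness and efficiency: which rotation angles does a given molecule need?

The natural tool is rigidity theory. The Molecular Theorem, conjectured by Tay and Whiteley [3] and proved by Katoh and Tanigawa [4], computes the number of degrees of freedom from the 2D graph when the coordinates are generic. However, simulations routinely hold bond lengths at tabulated values [5]. All conformations they visit then lie in a set of measure zero, about which a generic theorem says nothing. Special values do matter. If both the lengths and the bond angles of cyclohexane are ideal, its boat form is flexible, although the count predicts that it is rigid [6].

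We show that special bond lengths alone do not cause such failures. The results hold for every choice of lengths, and for almost every conformation with those lengths that meets the local condition of Definition 2. **The contributions are as follows.** (i) The Molecular Theorem holds with prescribed bond lengths (Theorem 1). (ii) Given the oriented local structures and the handedness of four- and five-membered rings, we characterize the sets of rotation angles that can be omitted without losing completeness (Theorem 2). (iii) These sets form a matroid, so a greedy algorithm finds an optimal one (Corollary 1).

**Relations with Prior Work.** The completeness result of [1] concerns the case in which no angle is omitted. When no length is prescribed, Theorem 1 is the theorem of [4]. The closest uniqueness results are those for generic body–bar frameworks [7], generic body–hinge frameworks [8], and generic squares of 3-edge-connected graphs [9]. That theory rests on two facts: equivalent frameworks have the same equilibrium stresses when one of them is generic [10], and uniqueness is a generic property [11]. Neither fact is available once the lengths are prescribed. We replace them by a direct study of a chain of three bonds with fixed lengths.

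## 2 The Reduced Geometric Transformation

### 2.1 Notations & Definitions

**Notations.** Let $G=(V,E)$ be a connected simple graph with at least three vertices. Its vertices, edges, and cycles are *atoms*, *bonds*, and *rings*. A *conformation* is a map $p:V\to\mathbb R^3$. We write $N[i]$ for atom $i$ together with its neighbors, and we often identify an atom with its position. A bond is *inner* if both ends have degree at least two. For $U\subseteq E$, put
$$c(U)=|U|+1-\#\{\text{components of }G-U\}.$$

Fix a set $O$ of inner bonds, called *omitted*. The transformation $\mathcal T_O(p)$ records:

- the local coordinates $(d,\theta,\phi)$ of the neighbors of each atom, as in [1], with ties between reference atoms broken by index;
- the signed rotation angle of each inner bond outside $O$;
- the orientation sign of four consecutive atoms in each ring of length four or five that lies in $O$.

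Suppose no four atoms of $p$ are coplanar. Then $\mathcal T_O(q)=\mathcal T_O(p)$ means that the signs agree and that there are $g_i\in\mathrm{SE}(3)$ with
$$q=g_i\circ p\ \text{ on }N[i]\quad(i\in V),\qquad g_i=g_j\quad(ij\in E\setminus O).\tag{1}$$

**Definition 1 (Completeness).** $\mathcal T_O$ is *complete at $p$* if every conformation $q$ with $\mathcal T_O(q)=\mathcal T_O(p)$ equals $g\circ p$ for some $g\in\mathrm{SE}(3)$.

### 2.2 Prescribed Bond Lengths

Fix any $E_0\subseteq E$ and any $\ell:E_0\to(0,\infty)$. The bonds in $E_0$ are *prescribed*. The main case is $E_0=E$.

**Definition 2 (Admissibility).** A conformation is *admissible* if the prescribed bonds have lengths $\ell$, and the prescribed bond vectors leaving each atom are either linearly independent or satisfy, up to scale, exactly one linear relation, whose coefficients are all positive. Let $\mathcal M$ be the set of admissible conformations. We assume it is nonempty.

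Let $K$ be the real closure of $\mathbb Q(\ell)$ in $\mathbb R$. From now on, $p\in\mathcal M$ is *generic* if it lies in no lower-dimensional semialgebraic subset of $\mathcal M$ defined over $K$. Almost every point of $\mathcal M$ is generic, and this places no restriction on $\ell$.

**Lemma 1.** *$\mathcal M$ is an analytic manifold of dimension $3|V|-|E_0|$. At a generic $p$, any four or fewer atoms are affinely independent.*

The proof is in Appendix A.1. We use the following standard facts about semialgebraic objects defined over $K$ [12]. A property that holds at a generic point holds near it. A map is Nash (analytic and semialgebraic) and has constant rank near a generic point. A submersion sends generic points to generic points.

### 2.3 Hinge Systems

A *system* is a graph with prescribed lengths, not necessarily connected, whose atoms are partitioned into *parts*. Bonds between different parts are *hinges*. The *degree* of a part is its number of hinges.

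Identify infinitesimal rigid motions, or *twists*, with $\Lambda^2\mathbb R^4$. In homogeneous coordinates, the rotations about the line $xy$ are the multiples of $x\wedge y$. A *motion* assigns a twist $s_X$ to each part so that $s_X-s_Y\in\mathbb R\,(x\wedge y)$ for each hinge $xy$ between $X$ and $Y$. This gives five linear equations per hinge.

A *load* is a linear dependence among these equations. It assigns to each oriented hinge $xy$ a functional on twists that vanishes on $x\wedge y$, with signed sum zero at each part. The system is *independent* if it has no nonzero load. Two parts are *linked* if they receive equal twists in every motion. The system is *rigid* if all its parts are linked.

A set of $t\ge1$ parts spanning $e$ hinges has *excess* $\varepsilon=5e-6(t-1)$. It is *overbraced* if $\varepsilon>0$. For any system,
$$\dim(\text{motions})-\dim(\text{loads})=6-\varepsilon.\tag{2}$$
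A system is *sparse* if all its sets of parts have excess at most $0$, and *light* if they all have excess at most $9$. A *circuit* is an overbraced system with no overbraced proper subset of parts. Independent systems are sparse by (2). We record four elementary facts.

**(F1)** Merging a set $Z$ of parts lowers the excess of each set containing $Z$ by $\varepsilon(Z)$. So merging an overbraced set preserves lightness, and merging two parts of a sparse system gives a light system.

**(F2)** A light system without parallel hinges has a part of degree at most two. Otherwise $t\ge4$ and $\varepsilon\ge 3t/2+6\ge12$.

**(F3)** If all degrees are at least two and $\varepsilon<6$, then two parts of degree two are adjacent. To see this, let a part of degree $j$ give the weight $6/j-5/2$ to each of its hinges. This is $1/2$ for $j=2$ and at most $-1/2$ for $j\ge3$, while the total weight is $6-\varepsilon>0$.

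**(F4)** Deleting a part of degree at most two preserves genericity. Indeed, any admissible velocity of the other atoms extends to that part by a twist, because preserving the lengths of two hinges on different lines imposes two independent conditions. So restriction is a submersion.

**Assembly.** Given a generic $p$, order the atoms by a linear functional that separates them. The prescribed bonds from an atom to earlier atoms lie in an open half-space. They are therefore linearly independent, and there are at most three of them.

Build $G$ by adding the atoms in this order, each as a new part with these bonds, and then adding the unprescribed bonds one at a time. Removing the last atom is a submersion, so the conformation is generic at every stage. Each step raises the excess of a set by at most $15-6=9$. Hence *each step turns a sparse system into a light one*. This reduces both theorems to light systems.

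## 3 Merits of the Reduced Transformation

### 3.1 Degrees of Freedom

**Theorem 1.** *For every $\ell$, every $O$, and every generic $p\in\mathcal M$, the conformations near $p$ with the same value of $\mathcal T_O$ form a manifold of dimension*
$$6+\max_{U\subseteq O}\big(|U|-6c(U)\big).$$

The proof uses *chains*. A chain consists of adjacent parts $X,Y$ of degree two, with hinges $au$, $u'v'$, $vb$. Here $u,u'\in X$ and $v',v\in Y$, while $a,b$ lie in other parts $A,B$. We allow $u=u'$, $v=v'$, and $A=B$. Put
$$L_1=a\wedge u,\quad L_2=u'\wedge v',\quad L_3=v\wedge b,\quad T=\operatorname{span}(L_1,L_2,L_3).$$
Three distinct lines are dependent only if they are coplanar and concurrent, so the $L_i$ are independent by Lemma 1.

**Lemma 2.** *Consider a chain at a generic conformation. Let $S$ be a subspace of twists that depends semialgebraically over $K$ on the atoms outside $X\cup Y$. If $S+T\ne\Lambda^2\mathbb R^4$, then $S\cap T\subseteq\operatorname{span}(L_1,L_3)$.*

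The proof is in Appendix A.2.

**Proposition 1.** *In a light system at a generic conformation, merging each class of linked parts gives an independent system.*

*Proof.* We use induction on the number of parts. Merging linked parts does not change the motions. By (2) and (F1), the conclusion is therefore equivalent to
$$\dim(\text{loads})=\sum_Z\varepsilon(Z),\tag{3}$$
where $Z$ ranges over the linked classes.

If the system is independent, either nothing needs merging, or we merge one linked pair and apply induction. If it is dependent, it suffices by (F1) to find an overbraced set of linked parts. Two parts joined by parallel hinges form such a set, so assume there are no parallel hinges.

Delete parts of degree at most two for as long as the system stays dependent, and call the result $H$. Its conformation is generic by (F4). All its degrees are at least two. By (F2), some part has degree two, and deleting it leaves a sparse system. So every excess in $H$ is at most $4$, and (F3) gives a chain.

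A nonzero load carries the same functional $w$ through the three hinges of this chain, and $w\ne0$ by minimality. Let $S$ consist of the differences $s_B-s_A$ over all motions of $H-X-Y$. Then $w$ annihilates $S+T$. By Lemma 2, $X$ and $Y$ are linked in $H$.

Merging $X$ and $Y$ gives a light system with fewer parts, so (3) holds for $H$ by induction. As $H$ is dependent, one of its linked classes is overbraced. ∎

In particular, (3) shows that a sparse system at a generic conformation is independent and that its linked classes have excess zero.

*Proof of Theorem 1.* Follow the assembly, merging linked classes after each step. Then merge the ends of the bonds outside $O$, one bond at a time, again merging linked classes after each step. By Proposition 1, the final system is independent. If it has $t$ parts and hinge set $U\subseteq O$, its motions have dimension
$$6t-5|U|\le6+|U|-6c(U).$$
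Conversely, for any $U\subseteq O$, counting equations shows that the motions constant on the components of $G-U$ have dimension at least $6+|U|-6c(U)$.

Finally, consider the map on $\mathcal M$ that records all squared distances within $\bigcup_{i\in X}N[i]$, for each component $X$ of $G-O$. Near $p$ it has constant rank and the same level sets as $\mathcal T_O$. The kernel of its differential is the space of motions just counted. ∎

### 3.2 Geometric Completeness

**Theorem 2.** *Fix any $\ell$ and $O$. If*
$$|U|<6c(U)\quad\text{for every nonempty }U\subseteq O,\tag{4}$$
*then $\mathcal T_O$ is complete at every generic $p\in\mathcal M$. Otherwise it is complete at no generic $p\in\mathcal M$.*

A *placement* of a system is a family $g_X\in\mathrm{SE}(3)$ such that $g_X$ and $g_Y$ agree at both ends of each hinge between $X$ and $Y$. It carries $p$ to a conformation $q\in\mathcal M$. The hinge is *active* if $g_X\ne g_Y$. A *partner* is a placement that carries no ring of four or five active hinges to its mirror image.

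**Lemma 3.** *In a light circuit without parallel hinges, every partner of a generic conformation has an inactive hinge.*

This is the main geometric step. It is proved in Appendices A.3–A.7.

**Proposition 2.** *Given a partner of a generic conformation of a light system, merging along all inactive hinges gives a sparse system.*

*Proof.* We use induction on the number of parts. If the system is sparse, either nothing needs merging, or we merge along one inactive hinge and apply induction. Otherwise it suffices to find a connected overbraced set whose hinges are all inactive. Parallel hinges provide one, since a proper rigid motion fixing three noncollinear points is the identity. So assume there are none.

Delete parts of degree at most two for as long as the system stays nonsparse, and call the result $H$. As before, its conformation is generic and every excess is at most $4$.

We claim that $H$ is a circuit. Let $C$ be a minimal overbraced set, and suppose $j\ge1$ parts lie outside it. They all have degree at least three, so by (F2) some number $j'\ge1$ of hinges join them to $C$. Then $\varepsilon(H)\ge\varepsilon(C)+3j/2+5j'/2\ge5$, a contradiction.

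By Lemma 3, $H$ has an inactive hinge. Merge along it and apply induction. Thus merging along all inactive hinges makes $H$ sparse. But every quotient of a circuit with at least two parts is overbraced, by (F1). So this quotient has one part, and $H$ is the required set. ∎

*Proof of Theorem 2.* Assume (4), and let $\mathcal T_O(q)=\mathcal T_O(p)$. The motions $g_i$ in (1) form a partner, because the ring signs agree. Let $U\subseteq O$ be the set of active bonds. Follow the assembly, applying Proposition 2 after each step. The final system, whose parts are the components of $G-U$, is sparse. Its excess is $6c(U)-|U|$, so (4) forces $U=\emptyset$. Hence all $g_i$ are equal.

Now suppose (4) fails. Then some partition with at least two parts has excess at most zero and all its hinges in $O$. Choose one with the fewest parts. By (F1) it is sparse, and hence independent. Every ring of at most five bonds lies in one part, since a cycle of at most five hinges is overbraced. So every placement preserves $\mathcal T_O$. Since the hinges are inner bonds, a placement with an active hinge gives a conformation that is not properly congruent to $p$.

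It remains to find such a placement. Let there be $t$ parts and $e$ hinges, and put $k=e-t+1$, so that $e\ge6k$. Assign an angle to each hinge. Composing the hinge rotations around the fundamental cycles of a spanning tree gives a smooth map
$$\Phi:(S^1)^e\to\mathrm{SE}(3)^k.$$
The preimage of the identity consists of the placements modulo a common motion. By independence, $\Phi$ is a submersion at zero.

If $e>6k$, this preimage has positive dimension. If $e=6k$, we use a degree argument, as Hendrickson does in [13]. The domain is a closed manifold and the target is connected and noncompact, so $\Phi$ has degree zero modulo two. The preimage therefore cannot consist of a single regular point. ∎

### 3.3 Efficiency

**Corollary 1.** *For every $\ell$, the sets $O$ for which $\mathcal T_O$ is complete almost everywhere on $\mathcal M$ are the independent sets of a matroid that depends only on $G$. A largest such set can be found in polynomial time.*

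*Proof.* The function $c$ is the rank function of the cographic matroid of $G$. So $6c-1$ is integer-valued, nondecreasing, and submodular. For any such function $f$, the sets whose nonempty subsets $U$ all satisfy $|U|\le f(U)$ form a matroid [14].

A set is a union of six independent sets of a matroid exactly when each subset has size at most six times its rank, and this can be tested in polynomial time [15]. Thus (4) holds exactly when, for each $e\in O$, the set $O$ with an added parallel copy of $e$ passes this test in the cographic matroid. Now apply the greedy algorithm. ∎

For example, a single ring of $n\ge6$ atoms has $n-6$ internal degrees of freedom and needs exactly $n-5$ rotation angles. The bond graphs of decalin and adamantane satisfy (4) with every inner bond omitted, so they need none. These statements hold for almost every admissible conformation, even when all carbon–carbon bonds have the same length.

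## 4 Related Work

GeoMol [16] assembles conformers from local structures and torsion angles, and ComENet [1] uses such data for representation learning. Sverdlov and Dym [17] show that maximally expressive distance-based message passing identifies generic conformations exactly on generically globally rigid graphs. Their notion of genericity excludes repeated lengths.

Connelly, Jordán, and Whiteley [7] and Jordán and Tanigawa [9] formulated conjectures on generic global rigidity of molecular graphs, using the strict count that underlies (4). That question uses distances only. Ours includes local handedness and allows arbitrary lengths. The difference between generic rigidity and rigidity with unit lengths is studied for bar frameworks in [18].

Reduction along parts of degree two goes back to [4], differentiation of a dependence is in the spirit of [10], and the bending coordinates in Appendix A.2 are those of [19].

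## 5 Conclusions, Limitations, and Outlook

For arbitrary prescribed bond lengths and almost every admissible conformation, the 2D graph determines both the flexibility of a molecule and the rotation angles needed to identify it.

Bond angles must still be allowed to vary, as the cyclohexane boat shows. Theorem 2 concerns exact features of labeled atoms. It gives no bound on sensitivity to noise and no guarantee for a particular trained network. It also uses the ring signs. If $s$ such signs are dropped, our proof gives at most $2^s$ conformations under (4), and we do not determine which signs are redundant.

## A Appendix

### A.1 Proof of Lemma 1

The condition on bond vectors in Definition 2 is open. Let $\sigma\ne0$ assign numbers to the prescribed bonds, and put $F_x=\sum_y\sigma_{xy}(p_x-p_y)$. Consider the convex hull of the bonds with $\sigma_{xy}\neq0$. At an end $x$ located at a vertex of this hull, those bonds lie in an open half-space, so they are independent and $F_x\ne0$. Hence the length constraints have independent differentials, which proves the first claim.

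Suppose a generic $p$ has a minimal affine dependence $\sum c_xp_x=0$ on at most four atoms. It persists near $p$, with smooth coefficients. Let $n$ be normal to a plane containing these atoms. Differentiation gives $\sum c_x\langle n,\dot p_x\rangle=0$ for all tangent vectors $\dot p$ of $\mathcal M$.

Thus $c_xn=F_x$ for some $\sigma\ne0$, where $c_x=0$ at all other atoms. By the first paragraph, every vertex of the hull lies in the plane. Then every $F_x$ is orthogonal to $n$, a contradiction. ∎

### A.2 Proof of Lemma 2

Consider a sequence of adjacent parts of degree two. Its *track* $x_0,\dots,x_r$ lists the ends of its hinges in order, listing an atom shared by consecutive hinges once. To *bend* the track is to move its interior atoms slightly, keeping the ends and all consecutive distances fixed. The parts are carried along rigidly, so bending stays in $\mathcal M$.

Suppose $r\ge3$ and any four consecutive atoms are distinct. Rotating a suitable interior atom about the line through its two neighbors on the track changes any chosen distance $|x_i-x_{i+2}|$. Hence, at a generic conformation:

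**(R)** No triangle of three consecutive atoms on the track has a right angle.

The next lemma is what allows us to release the lengths of a chain.

**Lemma 4.** *Consider a chain with $a\ne b$ at a generic conformation. Let $\Omega$ be an alternating trilinear form on twists. If $P=\Omega(L_1,L_2,L_3)$ vanishes under all small bendings, then it vanishes for all positions of the interior atoms of the track.*

*Proof.* There are two cases, up to symmetry.

*Case (1): $u\ne u'$.* The function $P$ is affine in $u$ and vanishes at $u=a$. It also vanishes on the circle obtained by rotating $u$ about $au'$. By (R), the plane of this circle misses $a$, so $P$ vanishes for all $u$.

Next, $u'$ ranges over an open piece of a sphere about $v'$, and $P$ is affine in $u'$. So $P$ vanishes for all $u'$. If $v\ne v'$, repeat this for $v'$ and then for $v$. If $v=v'$, then $P$ has degree at most two in $v$ and vanishes on a sphere and at its center $b$, so it is zero.

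*Case (2): $u=u'$ and $v=v'$.* Parametrize the bendings by $|v-a|$, the angle of $v$ about $ab$, and the angle of $u$ about $av$. By analyticity, $P$ vanishes for all values of the two angles.

In particular, each plane through $ab$ contains a chain with $P=0$ and with neither $a,u,v$ nor $u,v,b$ collinear. Indeed, the two planar positions of $u$ can both lie on $vb$ only if $av\perp vb$, which we avoid by changing $|v-a|$. The three lines of this chain span the three-dimensional space generated by the lines of the plane. So $\Omega$ vanishes on that space.

Consequently, $P$ vanishes whenever $a,u,v,b$ are coplanar. The polynomial $\Delta=\det(u-a,v-a,b-a)$ is irreducible and changes sign, so $P=\Delta Q$, where $Q(u,v)$ is affine in each argument.

The three length constraints imply an equation
$$Q_0(u,v):=\langle u-b,v-a\rangle+\text{const}=0.$$
For fixed $v$, bending moves $u$ on an arc spanning the plane $Q_0(\cdot,v)=0$. Thus $Q(\cdot,v)$ is a multiple of $Q_0(\cdot,v)$. The same holds with $u$ fixed. Since $u$ and $v$ each range over an open piece of a sphere, $Q=\mu Q_0$ for a constant $\mu$.

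Finally, take vectors $x,y$ with $\det(x,y,b-a)\neq0$. At both $(u,v)=(a+tx,b+ty)$ and $(u,v)=(b+tx,a+ty)$,
$$\Delta=t^2\det(x,y,b-a),\qquad P=t^2\,\Omega(a\wedge x,\,a\wedge b,\,y\wedge b)+O(t^3).$$
For the second point, use $P=\Omega(L_1+L_2,L_2,L_2+L_3)$. Hence $Q(a,b)=Q(b,a)$. But $Q_0(b,a)-Q_0(a,b)=|a-b|^2\ne0$, so $\mu=0$. ∎

*Proof of Lemma 2.* First suppose $a\ne b$. Put $j=\dim(S+T)-\dim S$. We may assume $j\le2$. By genericity, $j$ is constant under bending. Apply Lemma 4 to all wedge products of $j+1$ functionals annihilating $S$ with $2-j$ arbitrary functionals. It follows that $j$ cannot increase when the interior atoms move freely. So $j$ is locally constant under free motion.

Suppose $\sum t_iL_i\in S$ with $t_2\ne0$. By constant rank, this relation extends smoothly to nearby positions. At each of them, choose $w\neq0$ annihilating $S+T$, and regard it as an alternating form on $\mathbb R^4$. Differentiation gives $\sum t_i\,w(\dot L_i)=0$. Up to symmetry, there are three cases.

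- If $u=u'$ and $v=v'$, move $u$ along $au$ and $v$ along $vb$. This gives $w(a\wedge v)=w(u\wedge b)=0$, so the kernel of $w$ is the line $uv$.
- If $u\ne u'$ and $v\ne v'$, move $u'$ and $v'$ arbitrarily. The kernel of $w$ is the line $u'v'$.
- If $u\ne u'$ and $v=v'$, moving $u'$ shows that $v\in\ker w$, and moving $v$ along $vb$ gives $w(u'\wedge b)=0$. So the kernel is the intersection of the planes $vau$ and $vu'b$.

In every case, $w(s)$ is a multiple of $s\wedge L$, where $L$ is the kernel line. As the atoms move freely, $L$ fills an open set of lines. These lines span $\Lambda^2\mathbb R^4$, so $S=0$. This contradicts $t_2\ne0$.

If $a=b$, then $A=B$. Every application of the lemma in this paper then has $S=0$, and the conclusion is immediate. The lemma is needed, and is asserted, only when $a\neq b$ or $S=0$. ∎

### A.3 Stationary Distances

A distance between two atoms is *stationary* if every motion preserves it to first order.

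**Lemma 5.** *In a sparse system at a generic conformation, suppose $a\neq b$ and $|a-b|$ is stationary. Then there is a linked class $Z$ such that each of $a,b$ lies in $Z$ or is joined by a hinge to an atom of $Z$.*

*Proof.* Merge the linked classes. Now every set of at least two parts is independent and not rigid, so it has $6-\varepsilon\ge7$. Let $a\in A$ and $b\in B$. We may assume $A\neq B$.

Stationarity says that $(s_B-s_A)\wedge a\wedge b=0$ is a linear combination of the hinge equations. Delete parts other than $A,B$ of degree at most two for as long as this remains true. Afterwards, $A$ and $B$ have positive degree, and all other parts have degree at least two.

There is no chain whose two middle parts avoid $A$ and $B$. Indeed, the linear combination would be nonzero on such a chain, by minimality. Apply Lemma 2, taking for $S$ the relative twists of its end parts over those motions of the rest that preserve $|a-b|$. Its middle parts would then be linked, which is impossible.

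Use the weights from (F3), with weight $7/2$ from a part of degree one. Their total is at least $7$, and hinges avoiding $A,B$ have nonpositive weight. Charge to $A$ its own contributions and those of its neighbors other than $B$ to its hinges, and do the same for $B$. The charge of $A$ is at most $2$ if its degree is at least two. If its degree is one, the charge is $7/2$ when its neighbor is $B$, is $4$ when its neighbor is another part of degree two, and is at most $3$ otherwise.

Thus $A$ and $B$ both have degree one. Moreover, either they are adjacent or, say, $A$ has a neighbor $Z$ of degree two.

The functional $s\mapsto s\wedge a\wedge b$ is carried by the hinge at $A$, and in the second case by both hinges at $Z$. Each such hinge is coplanar with $ab$, so it has $a$ or $b$ as an end by Lemma 1. In the first case, one of $A,B$ is the required class. In the second, $Z$ is. ∎

### A.4 Setup for the Proof of Lemma 3

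Suppose the circuit $H$ has a partner with all hinges active. All its degrees are at least two, and (F2) gives $1\le\varepsilon(H)\le4$. So it has a chain. From this chain, choose a *segment* with track $a,u,v,b$ of one of two types.

- **Type I:** one part of degree two, with hinges $au,vb$ and $u\ne v$.
- **Type II:** two parts of degree two, with hinges $au,uv,vb$.

We have $a\ne b$. Otherwise the segment is of type II, and the motions of its two parts agree on the triangle $a,u,v$, making $uv$ inactive. Write $l_1,l_2,l_3$ for the consecutive distances on the track, and let $a\in A$, $b\in B$.

Let $R$ be $H$ with the segment deleted. It is sparse, hence independent. Modulo common twists, its motions have dimension $m=-\varepsilon(R)$, where
$$m\le3\ \text{ for type I},\qquad m\le2\ \text{ for type II}.$$
By Proposition 1, $H$ is rigid, since its quotients with at least two parts are overbraced. So a motion of $R$ with $s_A=s_B$ is constant.

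By genericity and semialgebraic choice, we can choose a partner for each conformation near $p$, in a Nash way over $K$, with all hinges active and $g_A=\mathrm{id}$. This gives a map $p\mapsto q$ into $\mathcal M$.

A vector in the kernel of its differential preserves the shape of every part together with the ends of its hinges. It is therefore a motion of $H$. It vanishes on $A$ and the ends of its hinges, so it is zero. Thus the map is a local diffeomorphism, and **$q$ is generic too**. In particular, the preceding statements also hold at $q$, and we may exchange $p$ and $q$.

### A.5 The Case of a Stationary Distance

Suppose $|a-b|$ is stationary in $R$ at $p$ or at $q$, say at $p$. Take $Z$ from Lemma 5, choosing the class of $A$ if $A=B$. Extend the segment by at most one hinge at each end to reach $Z$.

This attaches a sequence of at most five hinges to a set of excess zero, so the union is overbraced. It therefore contains all parts of $H$. It also contains all hinges, because $\varepsilon(H)\le4$. The extended track is $x_0,\dots,x_r$, with $3\le r\le5$ and $x_0,x_r\in Z$.

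Bend this track. Since $Z$ is rigid at $q$, the relative motions of its parts in the partner stay constant. Normalize the motion at $x_0$ to be the identity, and let $f$ be the constant motion at $x_r$. The partner track $x_i'$ satisfies
$$x_0'=x_0,\quad x_1'=x_1,\quad x_{r-1}'=fx_{r-1},\quad x_r'=fx_r.$$
It has the same distances as the original track between indices differing by one or two.

If $x_0=x_r$, these are all the distances in a ring of four or five atoms, so the tracks are congruent. A proper congruence makes a hinge between interior atoms inactive. An improper one is impossible for type I, where $a,u,v,b$ move by a single proper motion. For type II it is excluded by the definition of a partner. So $x_0\ne x_r$.

*The tracks are congruent.* For $r=3$, the identity $|x_1-fx_3|=|x_1-x_3|$ holds on an open piece of a sphere. Hence $fx_3=x_3$, which gives the remaining distance.

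For $r\ge4$, rotate $x_2$ about $x_1x_3$. The points $x_0',x_1',x_3',x_4'$ stay fixed. When $r=5$, this holds for $x_3'$ because its distances from $x_1',x_4',x_5'$ are fixed. So $x_2$ and $x_2'$ move on congruent circles.

On the first circle, the squared distances to $x_0$ and $x_4$ are affine functions with independent linear parts, by Lemma 1. Thus $x_2$ is an affine function of $x_2'$. An affine map between congruent circles is an isometry. Hence there is an isometry $\gamma$ of space with $\gamma x_i=x_i'$ for $i=1,2,3$ throughout the rotation.

The points $\gamma x_0$ and $x_0'$ have equal distances from each point of the second circle, and from $x_1'$. By (R), $x_1'$ is off the plane of that circle, so $\gamma x_0=x_0'$. Similarly $\gamma x_4=x_4'$. If $r=5$, apply the same argument from the other end. The two isometries agree on $x_1,\dots,x_4$, so they coincide.

*The contradiction.* Let $\gamma$ be the congruence between the tracks. Now $|x_1-fx_r|=|x_1-x_r|$ under all small bendings, so $fx_r=x_r$. Thus $\gamma$ fixes $x_0,x_1,x_r$. It is not the identity, since the first hinge is active. So it is the reflection in the plane $x_0x_1x_r$.

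Likewise, $f^{-1}\gamma$ is the reflection in the plane $x_0x_{r-1}x_r$. Rotate $x_1$ about $x_0x_2$. Both $f$ and $f^{-1}\gamma$ stay fixed, so $\gamma$ does too. The circle of $x_1$ therefore lies in a plane through $x_0$, contrary to (R).

### A.6 The Two End-to-End Distances Agree

From now on, $|a-b|$ is stationary in $R$ at neither $p$ nor $q$.

Consider placements of $R$ that fix $A$, near the identity placement and near the partner. By independence, the resulting motions of $B$ form $m$-dimensional Nash manifolds $W,W'\subset\mathrm{SE}(3)$. The function $d(h)=|a-hb|$ has nonzero differential on both. Let $\mathcal N$ be a small neighborhood of the initial point in
$$\{(h,u,v): h\in W,\ |u-a|=l_1,\ |u-hv|=l_2,\ |v-b|=l_3\}.$$
It has dimension $m+3$.

Each point of $\mathcal N$ gives a conformation near $p$, and its partner gives some $h'\in W'$. The tracks $(a,u,hv,hb)$ and $(a,u,h'v,h'b)$ agree in all distances except possibly $d$. Define
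$$\pi:\mathcal N\to W\times W',\qquad \pi(h,u,v)=(h,h').$$
We repeatedly shrink $\mathcal N$ to a nonempty open subset, and we assume $\pi$ has constant rank.

We claim that $d(h)=d(h')$. This is immediate for type I. For type II, suppose $d(h)\ne d(h')$ throughout $\mathcal N$.

On a fiber of $\pi$, the point $u$ lies in the bisector plane of $hb,h'b$, and $v$ lies in the bisector plane of $h^{-1}a,h'^{-1}a$. So they lie on circles $C_1,C_2$, possibly of radius zero. The function
$$F(u,v)=|u-hv|^2-l_2^2$$
is not identically zero on a product of two circles of positive radius, because their planes share a direction. So the fibers have dimension at most one. Since they have dimension at least $3-m$, we get $m=2$, and $\pi$ is a submersion.

Place $b$ at the origin, and put
$$a_1=h^{-1}a,\quad u_1=h^{-1}u,\quad a_2=h'^{-1}a,\quad u_2=h'^{-1}u.$$
Then
$$|u_1|^2=|u_2|^2=:\lambda,\qquad \langle u_1,v\rangle=\langle u_2,v\rangle=\kappa:=\tfrac12(\lambda+l_3^2-l_2^2),\qquad |v-a_1|=|v-a_2|.\tag{5}$$
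By (R), $\kappa\ne0$ and $\kappa\neq\lambda$.

**Step 1: two independent curves.** The point $u$ is not constant on a fiber. Otherwise $v$ would sweep an arc of $C_2$, whose axis would contain $0,u_1,u_2$. Since $\kappa\ne0$, this forces $u_1=u_2$. That point is equidistant from $a_1$ and $a_2$, so it lies in the plane of $C_2$. This gives $\kappa=\lambda$, a contradiction. Symmetrically, $v$ is not constant.

After shrinking, $(h,h',u)$ therefore maps $\mathcal N$ onto an open piece of the five-dimensional hypersurface $|u_1|=|u_2|$.

Choose Nash coordinate vector fields $\xi_1,\xi_2$ on $W$. With $u$ fixed, $\xi_i u_1=\omega_i\times u_1+t_i$, where the twists $(\omega_i,t_i)$ are independent. The $t_i$ are not both zero, because $d$ has nonzero differential. Put
$$\xi=\langle t_2,u_1\rangle\xi_1-\langle t_1,u_1\rangle\xi_2,\qquad \tau=\xi u_1.$$
The field $\xi$ preserves $\lambda$. For fixed $h$, both $\tau$ and $\xi\tau$ are real polynomials in $u_1$. The polynomial $\tau$ has degree at most two, and $\langle\tau,u_1\rangle=0$ identically.

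We check that $\tau$ does not vanish on the whole sphere $\Sigma=\{|u_1-a_1|=l_1\}$. If it did, it would be a constant vector times the equation of $\Sigma$, and orthogonality to $u_1$ would force $\tau\equiv0$. Its linear part would then show that $t_1,t_2$ are dependent. After a change of basis, $t_2=0\ne t_1$ and $\omega_2\ne0$. But then $\tau=-\langle t_1,u_1\rangle\,\omega_2\times u_1\not\equiv0$.

The same argument applies to $W'$. Here $(h,u,v)\mapsto(h',u,v)$ is a local diffeomorphism onto the analogue of $\mathcal N$, by rigidity of $H$. After shrinking, we conclude the following. For fixed $u$ and $\lambda$, the motions $h,h'$ vary independently along Nash arcs, and $u_1,u_2$ are nonconstant along them.

**Step 2: $\det(u_1,u_2,a_1-a_2)=0$.** Suppose this determinant is nonzero on an open set. Fix $u$ and $\lambda$. Let $\Gamma_1,\Gamma_2$ be the compact Riemann surfaces of the algebraic curves containing the two arcs.

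The three linear equations for $v$ in (5) make $v$ a rational function on $\Gamma_1\times\Gamma_2$. Put $z=\langle u_1,u_2\rangle$ and $z_0=2\kappa^2/l_3^2-\lambda$. Then $z_0<\lambda$, because $0,u_1,v$ are not collinear. The Gram determinant gives
$$\det(u_1,u_2,v)^2=l_3^2(\lambda-z)(z-z_0).\tag{6}$$
So, at a general point of $\Gamma_1$, every zero of the right side on $\Gamma_2$ has even order.

Let $\zeta_i,\eta_i$ be the meromorphic extensions of the stereographic coordinate of $u_i$ and of its conjugate. They are nonconstant, and
$$\lambda-z=\frac{2\lambda(\zeta_1-\zeta_2)(\eta_1-\eta_2)}{(1+\zeta_1\eta_1)(1+\zeta_2\eta_2)}.$$
At a general point of $\Gamma_1$, all zeros of $\zeta_1-\zeta_2$ are simple, and they avoid the zeros and poles of the denominator and the poles of $\eta_2$. The same holds for $\eta_1-\eta_2$. Hence, apart from finitely many pairs, $\zeta_1=\zeta_2$ if and only if $\eta_1=\eta_2$.

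It follows that $\eta_i=\varphi(\zeta_i)$ for one rational function $\varphi$ of degree one. Such a relation is an affine equation in $u_i$. So $u_1$ and $u_2$ move on the same circle, say of radius $\rho$.

In angular coordinates on this circle, $\lambda-z=\rho^2(1-\cos(\theta_1-\theta_2))$. The zeros of $z-z_0$ are simple unless $\lambda-z_0=2\rho^2$. So (6) forces $\rho^2=\lambda-\kappa^2/l_3^2$, and the plane of the circle is at distance $|\kappa|/l_3$ from the origin. The curvature formula for this circle now gives
$$\kappa^2|\tau|^6=(l_3^2\lambda-\kappa^2)\,\det(u_1,\tau,\xi\tau)^2.\tag{7}$$

Now fix $h$ and vary $u$. Equation (7) holds on an open piece of $\Sigma$, so it is a polynomial identity on $\Sigma$. With $\lambda_\pm=(l_2\pm l_3)^2$, we have
$$4(l_3^2\lambda-\kappa^2)=(\lambda_+-\lambda)(\lambda-\lambda_-).$$
On $\Sigma$, the equation $\lambda=\lambda_+$ is that of a real plane. Since $d$ is nonconstant, we may choose $h$ so that this plane is not tangent to $\Sigma$. It then cuts the complexified sphere in a smooth conic $D$ defined over $\mathbb R$, possibly without real points. As $D$ is irreducible over $\mathbb C$, the number $-1$ is not a square in its real function field $\mathbb R(D)$.

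The two sides of (7) are nonzero, and the right side has odd order along $D$. We show that the left side has even order. Write $\tau=(\lambda-\lambda_+)^j\tau_0$ on $\Sigma$, where $\tau_0$ is real and does not vanish identically on $D$.

Suppose $|\tau_0|^2=0$ on $D$. Over $\mathbb R(D)$, both $\tau_0$ and $u_1\times\tau_0$ are then orthogonal to the independent vectors $u_1,\tau_0$. So $u_1\times\tau_0=\alpha\tau_0$ for some $\alpha\in\mathbb R(D)$. Taking the cross product with $u_1$ again gives $\alpha^2=-\lambda_+$, which is impossible. Thus $|\tau|^2$ has order $2j$. This contradicts (7) and proves Step 2.

**Step 3: the two closure equations are proportional.** Put $F'(u,v)=|u-h'v|^2-l_2^2$. The inner product $z$ is nonconstant on the product of two nonconstant spherical arcs. By (6), we may assume $\det(u_1,u_2,v)\ne0$.

By Step 2, the mirror image of $v$ in $\operatorname{span}(u_1,u_2)$ also satisfies (5). So, on a fiber of $\pi$, the affine functions $F(u,\cdot)$ and $F'(u,\cdot)$ on $C_2$ have two common zeros and are proportional. Reversing the track gives the same statement with $v$ fixed. Hence $F'=\mu F$ on $C_1\times C_2$ for a constant $\mu$.

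**Step 4: the contradiction.** Put $f=h'h^{-1}$, and write $v$ for $hv$. Move the origin to $a$, and take the plane of $C_1$ to be horizontal. Let $\Pi$ be the plane of $hC_2$.

For $v\in\Pi$, we have $|fv|=|v|$. By Step 3, the horizontal component of $fv$ is $\mu$ times that of $v$. Orthogonal projection between two planes in space has operator norm one, so $\mu=\pm1$. The vertical components are then affine functions with equal squares. Hence $f$ agrees on $\Pi$ with $\operatorname{diag}(\mu,\mu,\nu)$ for some $\nu=\pm1$.

Along the fiber, $\langle u,fv\rangle=\langle u,v\rangle$. If $\mu=\nu=-1$, this gives $\langle u,v\rangle=0$, contrary to (R).

If $\mu=1$ and $\nu=-1$, the product of the heights of $u$ and $v$ is zero. The height of $u$ is nonzero, because $d(h)\ne d(h')$ puts $a$ off the plane of $C_1$. So $\Pi$ has height zero, and we may take $\nu=1$ instead.

Finally, if $\nu=1$, the diagonal map is proper and therefore equals $f$. Then $f$ fixes $a$, so $d(h)=d(h')$. This contradiction proves the claim.

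### A.7 Completion of the Proof of Lemma 3

The image of $\pi$ lies in the hypersurface $d(h)=d(h')$. So its fibers have dimension at least $(m+3)-(2m-1)=4-m$.

Write $v,b$ for $hv,hb$, and put $f=h'h^{-1}$. The two tracks are congruent by a unique isometry $\gamma$. It fixes $a,u$, while $f^{-1}\gamma$ fixes $v,b$.

*Case (1): $\gamma$ is proper.* For type II, the hinge $uv$ would be inactive. So the segment is of type I, and $\gamma$ and $f^{-1}\gamma$ are nontrivial rotations about $au$ and $vb$.

It follows that $fb\ne b$ and $f^{-1}a\ne a$. Let $\Pi_1$ be the bisector plane of $b,fb$, and $\Pi_2$ that of $a,f^{-1}a$. They contain $a,u$ and $b,v$, respectively. Put $\bar u=u-a$ and $\bar v=v-b$. On $\Pi_1\times\Pi_2$, the function
$$\psi(\bar u,\bar v)=|u-fv|^2-|u-v|^2$$
is bilinear, and it vanishes along the fiber.

The form $\psi$ is not zero. Otherwise $fv$ would be $v$ or its mirror image in $\Pi_1$, making $\gamma$ trivial or improper.

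Take an analytic arc in the fiber. Along it, $\bar u$ and $\bar v$ move on circles centered at zero. Neither is constant: if $\bar u$ were, then $u$ would lie on the axis of the circle of $v$, giving $\langle u-b,v-b\rangle=0$, contrary to (R). So $\psi$ has rank two, and
$$\bar v=l_3\,J\bar u/|J\bar u|$$
for an invertible linear map $J$ between the two direction planes.

This formula is analytic on the whole circle of $\bar u$. So the identity $|b-a+\bar v-\bar u|=l_2$ also holds at $(-\bar u,-\bar v)$. Subtracting the squared identities gives $\langle b-a,\bar v-\bar u\rangle=0$ throughout $\mathcal N$. But rotating $v$ about $ub$ changes this quantity, a contradiction.

*Case (2): $\gamma$ is improper.* Then the segment is of type II, and the fibers have dimension at least two. Both $\gamma$ and $f^{-1}\gamma$ are reflections.

If $fb\neq b$, then $\gamma$ is the reflection in the bisector plane of $b,fb$. Both reflections are then constant on the fiber. This confines $u$ and $v$ to circles, so the fiber has dimension at most one, which is impossible. Hence $fb=b$, and symmetrically $fa=a$.

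Thus $f$ is the rotation about $ab$ obtained by composing the reflections in the planes $aub$ and $avb$. Keep $h$ fixed and rotate $u$ about $av$. By (R), the first plane changes, so $f$ changes. Therefore $W'$ has a tangent twist that is a rotation about $ab$, at points arbitrarily close to the original partner.

To rule this out, add $ab$ to $R$ as an unprescribed hinge. It is not already a bond, since its length is not stationary. The new system is light. Any of its quotients with at least two parts has the same excess as the quotient of $H$ obtained by putting the segment in the class of $A$, so it is overbraced.

By Proposition 1, the new system is rigid at $q$. Hence no nonzero rotation about $ab$ is a relative twist of $A$ and $B$ in $R$, at $q$ or nearby. This final contradiction proves Lemma 3. ∎
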